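\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\POVM}{\mathcal{H}_{\mathrm{POVM}}}

\title{Minimax Measurement-Budget Allocation for Training\\ Quantum Classifiers with Single-Copy Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum classifier trained on unknown states must be selected from measurement outcomes. We study how its error depends on the number $n$ of training states and the number $S$ of shots per state. The hypotheses are all binary measurements in dimension $d$, and the risk is the misclassification probability. The training states have rank at most $r$, and the learner measures one copy at a time with arbitrary classical adaptivity. For $r\ge2$ we prove that the minimax excess risk has order $\min\{1,\sqrt{d/n}\}+\min\{w,\sqrt{wd^3/(nS)}\}$, where $w=\min\{1,dr^2/S\}$, up to a factor $d^{\eta}$ for any fixed $\eta>0$. For pure states there is a threshold. A small excess risk $\eps$ requires a budget $B=nS$ of order $d^3/\eps^2$ whenever $S\le d^{1-\eta}$. With $S=\Theta(d)$ the budget falls to $\Theta(d^2/\eps^2)$, which entangled measurements cannot improve at any $(n,S)$. For $r\ge2$ the best budget is $(d^2/\eps^2)\min\{d,\,r\sqrt d,\,r^2/\eps\}$, again up to $d^\eta$. If states may receive different numbers of shots, the optimal budget is $\Theta(rd^2/\eps^2)$ for every $r$, with absolute constants. The lower bounds rest on estimates for the posterior mean of a random low-rank state under adaptive measurement.
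\end{abstract}

\section{Introduction}

Training a quantum classifier uses two resources: distinct labeled states, and repeated preparations of each state. With $n$ states and $S$ shots per state, the measurement budget is $B=nS$. The learner spends this budget to find an operator $0\le M\le I$ whose score $\Tr(M\rho)$ predicts the label of a new state $\rho$.

Catak~\cite{catak} asked how $B$ should be divided between $n$ and $S$. That paper bounds the generalization gap by a sample term of order $\sqrt{d/n}$ and a shot term of order $\sqrt{(\log n)/S}$, and balances them at the rate $B^{-1/4}$. It requires $M$ to be selected independently of the counted shots, so the budget pays only for evaluation. It leaves open the case in which the shots also select $M$, and it asks whether no-cloning forces a lower bound. We address these questions for training with single-copy measurements. Two natural arguments suggest opposite allocations.

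\medskip\noindent\textbf{One shot per state.}
The misclassification probability is linear in $\rho$, so it depends on the states only through the class means. A fresh state is an independent copy of its class mean, while repeated shots are correlated. This favors $S=1$, which is known to perform well in several related models~\cite{senge,gan,romancino}. Training then resembles tomography of a mixed state, which costs order $d^3/\eps^2$ single-copy measurements~\cite{chlls}.

\medskip\noindent\textbf{Many shots per state.}
A class mean can have full rank even when every training state is pure. One shot per state cannot exploit this purity. About $d$ shots locate a pure state approximately, and about $d/\eps^2$ known states suffice for learning. This suggests a budget of only $d^2/\eps^2$.

\medskip
We show when each argument applies. For states of rank at most $r$, with $r\ge2$ and $n\ge d$, Theorem~\ref{thm:main} gives
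\begin{equation}
\text{minimax excess risk}\;\approx\;
\underbrace{\sqrt{\frac dn}}_{\text{sample term}}
+\underbrace{\min\Bigl\{w,\sqrt{\frac{w\,d^3}{nS}}\Bigr\}}_{\text{shot term}},
\qquad w=\min\Bigl\{1,\frac{dr^2}{S}\Bigr\}.
\label{eq:intro}
\end{equation}
The upper bound holds with an absolute constant. The lower bound holds with $d^{1-\eta}r^2$ in place of $dr^2$, for any fixed $\eta>0$. Pure states behave differently: the shot term disappears once $S$ exceeds a constant multiple of $d$.

The main difficulty is the lower bound. Shots on one state share a hidden variable, so their information about the data distribution does not add. It can grow faster than linearly in $S$, which is exactly what the second argument uses. We prove that no adaptive choice of measurements starts this growth until $S$ is close to $dr^2$.

Our contributions concern the full measurement class and, except where stated, the misclassification probability and single-copy learners.
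\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item \textbf{Minimax trade-off.} Theorem~\ref{thm:main} proves~\eqref{eq:intro}. It also determines the pure-state rate up to constants for $S\le d^{1-\eta}$ and for $S\ge Cd$.
\item \textbf{Allocation rule for training.} Corollary~\ref{cor:alloc} gives the best common shot count. It is $\Theta(d)$ for pure states. For $r\ge2$, one of the choices $1$, $rd^{3/2}$ and $r^2d/\eps$ attains the least budget up to a factor $O_\eta(d^\eta)$.
\item \textbf{Unequal allocation.} When the shot count may vary between states, Theorem~\ref{thm:free} gives the minimax rate $\min\{1,d\sqrt{r/B}\}$ up to absolute constants.
\item \textbf{Pure-state guarantees.} Theorem~\ref{thm:pure} shows that $\Theta(d)$ single-copy shots per state match the best budget of entangled learners. For $S\ge Cd$ it also gives a generalization bound for bounded Lipschitz losses that holds when the same shots select $M$.
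\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:main} states the results. Section~\ref{sec:checks} examines limiting cases, and Sections~\ref{sec:disc} and~\ref{sec:concl} discuss consequences. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

Table~\ref{tab:related} compares earlier work on three questions. (Q1)~Is a classifier selected by measuring unknown states? (Q2)~Are $n$ and $S$ separate resources? (Q3)~Is there a lower bound against all adaptive single-copy measurements?

\begin{table}[h]\centering
\caption{Scope of related results ($\sim$ marks a related task or a restricted model).}\label{tab:related}
\begin{tabular}{@{}llccc@{}}\toprule
\textbf{Work}&\textbf{Task}&\textbf{Q1}&\textbf{Q2}&\textbf{Q3}\\\midrule
Catak~\cite{catak}; Senge~\cite{senge}&Generalization gap&$\times$&\checkmark&$\times$\\
Gan et al.~\cite{gan}; Romancino et al.~\cite{romancino}&Regression, known inputs&$\sim$&\checkmark&$\times$\\
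Banchi et al.~\cite{banchi}&Classification&\checkmark&\checkmark&$\times$\\
Das and Magner~\cite{das}&Classification&\checkmark&$\times$&$\sim$\\
Chen et al.~\cite{chlls}; Nayak and Zhou~\cite{nayak}&Tomography&$\sim$&$\times$&\checkmark\\
\textbf{This work}&Classification&\checkmark&\checkmark&\checkmark\\\bottomrule
\end{tabular}\end{table}

\paragraph{Finite-shot generalization~\cite{catak,senge,gan,romancino}.}
A result reported in~\cite[\S10.30.17]{senge} sharpens Catak's gap bound for the absolute loss to $\sqrt{d/B}$, attained at $S=1$. Gan et al.\ and Romancino et al.\ show that regression from known inputs can succeed with one shot per input. Our learner has no description of its inputs. For it, the rate at $S=1$ is $\sqrt{d^3/B}$.

\paragraph{Learning measurements~\cite{guta,cheng,banchi,das}.}
Gu\c{t}\u{a} and Kot\l{}owski study optimal learning of qubit classifiers. Cheng, Hsieh and Yeh show that the number of known states needed to learn a binary measurement is linear in $d$. Banchi et al.\ formulate learning from $S$ copies of each of $n$ unknown states and bound the errors of several strategies. We use their data model. Das and Magner separate entangled learners from nonadaptive single-copy learners, with one copy per example and accuracy $O(1/d)$.

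\paragraph{Adaptive single-copy lower bounds~\cite{chlls,nayak,keskin,cchl,liu}.}
Chen et al.\ prove the $d^3/\eps^2$ bound for tomography, and Nayak and Zhou prove the rank-dependent bound $dr^2/\eps^2$. The proofs of Nayak and Zhou and of Keskin et al.\ add Fisher information over copies of one fixed state. For low-rank data, such instances give a much smaller bound than the $d^3/\eps^2$ that we need. Lower bounds for a state drawn once from an ensemble appear in purity testing~\cite{cchl} and moment estimation~\cite{liu}. Warsi, Dasgupta and Hayashi~\cite{warsi} express the posterior mean of a Haar state through permanents of Gram minors. We bound posterior means of this kind under adaptive measurements.

\paragraph{Borrowed techniques.}
Our reduction to Fisher information is a compact-manifold version of the van Trees method used in~\cite{nayak,keskin}. The posterior bounds use Bargmann's space of holomorphic functions~\cite{bargmann}, color coding~\cite{ayz} and log-concave concentration~\cite{bgl}. The upper bounds use projected least squares~\cite{gkkt}, the successive removal of learned subspaces from~\cite{chlls}, the debiasing of covariant estimators as in~\cite{gps}, and multilevel Monte Carlo~\cite{giles}.

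\paragraph{Summary.}
To our knowledge, earlier work gives neither the joint minimax dependence on $n$, $S$, $d$ and $r$ nor the optimal single-copy training budget for low-rank data.

\section{System Model and Main Results}\label{sec:main}

\subsection{Quantum Learning Setup}

\paragraph{Examples and risk.}
Let $d\ge2$ and $1\le r\le d$. Examples $(\rho_i,y_i)$ are i.i.d.\ from an unknown distribution $\mathcal P$. Here $y_i\in\{0,1\}$, and $\rho_i$ is a density matrix on $\mathbb C^d$ of rank at most $r$. The hypothesis class is $\POVM=\{M:0\le M\le I\}$. The probability that the measurement $\{M,I-M\}$ misclassifies a new state is
\begin{equation}
R(M)=\E\,|\Tr(M\rho)-y|=\tfrac12-\tfrac12\Tr\bigl((2M-I)\Delta\bigr),
\qquad \Delta=\E[(2y-1)\rho].
\label{eq:risk}
\end{equation}
This is the absolute score loss used in the experiments of~\cite{catak}.

\paragraph{Learners.}
A \emph{single-copy learner} knows $r$, sees the labels, and receives $S$ copies of each of $n$ states. It measures the copies one at a time, in any order, and each measurement consumes its copy. It may choose any positive operator-valued measure (POVM) using all earlier outcomes. It outputs $\widehat M\in\POVM$. The minimax excess risk is
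\[
\cE_r(n,S)=\inf_{\text{learners}}\ \sup_{\mathcal P}\ \Bigl(\E R(\widehat M)-\min_{M\in\POVM}R(M)\Bigr).
\]
We define $\cE_r^{\mathrm{free}}(B)$ in the same way for learners that have $B$ examples available and measure at most $B$ copies in total. They choose adaptively which state receives each shot.

\paragraph{Notation.}
The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The positive constants $c,C$ are absolute, $c_\eta$ depends only on $\eta$, and all may change between occurrences.

\subsection{Information in Repeated Shots}

Let $d$ be even and $0\le\theta\le1/10$. Let $H$ be Hermitian with $H^2=I$ and $\Tr H=0$. Put $A=I-\theta H$ and $\Sigma=A^{-1}$. Draw $G\in\mathbb C^{d\times r}$ with independent complex Gaussian columns of mean zero and covariance $\Sigma$, and set
\begin{equation}
X=GG^\dagger,\qquad T=\Tr X,\qquad \rho=X/T.
\label{eq:ensemble}
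\end{equation}
Call the law of $\rho$ $\nu_H$. For a transcript $\cT$ of measurements on copies of $\rho$, let $\Gamma=\E[X\mid\cT]$. Its distance from the prior mean $r\Sigma$ controls the information that $\cT$ carries about $H$.

\begin{proposition}[Linear growth below the threshold]\label{prop:info}
Let $\eta\in(0,1)$ and let $d\ge d_0(\eta)$ be even. Suppose that either
\[
\text{(i) } r=1,\quad S\le d^{1-\eta},\qquad\text{or}\qquad
\text{(ii) } \log^5d\le r\le d,\quad S\le dr^2/\log^5d.
\]
Then every adaptive single-copy protocol on $S$ copies of $\rho$ satisfies $\E\|\Gamma-r\Sigma\|_F^2\le CS$.
\end{proposition}

\noindent\textit{Proof sketch.}
For pure states, integration by parts expands $\Gamma$ into products indexed by paths through distinct shots. A new shot can join two paths, but each doubling of the length costs a factor of about $S/d$. For high rank, we condition on most columns of $G$. The remaining columns have a strongly log-concave posterior as long as no measured direction is close to the kernel of $\rho$. This log-concavity in turn prevents the learner from finding such a direction. See Appendix~\ref{app:info}.\hfill$\square$

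\subsection{Minimax Trade-Off}

For $w\in[0,1]$, define
\[
\Phi(w)=\min\Bigl\{1,\sqrt{\frac dn}\Bigr\}+\min\Bigl\{w,\sqrt{\frac{wd^3}{nS}}\Bigr\}.
\]

\begin{theorem}[States versus shots]\label{thm:main}
Let $\eta\in(0,1)$, $d\ge2$ and $n,S\ge1$.
\begin{enumerate}[label=(\alph*)]
\item For $2\le r\le d$,
\[
c_\eta\,\Phi\bigl(\min\{1,d^{1-\eta}r^2/S\}\bigr)\le\cE_r(n,S)\le C\,\Phi\bigl(\min\{1,dr^2/S\}\bigr).
\]
\item For pure states,
\begin{align*}
c_\eta\Phi(1)&\le\cE_1(n,S)\le C\Phi(1)&&\text{if }S\le d^{1-\eta},\\
c\,\Phi(0)&\le\cE_1(n,S)\le C\Phi(0)&&\text{if }S\ge Cd.
\end{align*}
Both pure-state upper bounds use nonadaptive measurements.
\end{enumerate}
\end{theorem}

\paragraph{Scope of the guarantee.}
Every shot used to select $\widehat M$ is counted. The lower bounds therefore cover shot-noisy training of any variational circuit that acts on one copy at a time. For every $r$, the bounds match up to a constant depending only on $\eta$ when $S\le d^{1-\eta}r^2$. The proof is in Appendix~\ref{app:main}.

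\subsection{Optimal Budget Allocation}

Let $B_r(\eps)=\min\{nS:\cE_r(n,S)\le\eps\}$.

\begin{corollary}[Equal allocation]\label{cor:alloc}
Let $\eta\in(0,1)$ and $0<\eps\le\eps_0(\eta)$. Then $B_1(\eps)=\Theta(d^2/\eps^2)$. Any allocation with $S\le d^{1-\eta}$ and $\cE_1(n,S)\le\eps$ has $nS\ge c_\eta d^3/\eps^2$. For $2\le r\le d$,
\[
c_\eta d^{-\eta}\le\frac{B_r(\eps)}{(d^2/\eps^2)\min\{d,\ r\sqrt d,\ r^2/\eps\}}\le C.
\]
The allocations in Table~\ref{tab:alloc} attain the upper bounds.
\end{corollary}

\begin{table}[h]\centering
\caption{Equal allocations for excess risk $\eps$, with constants omitted. The budget in the first row is optimal up to constants. The others are optimal up to $O_\eta(d^\eta)$.}\label{tab:alloc}
\begin{tabular}{@{}lllll@{}}\toprule
\textbf{Rank}&\textbf{Least of $d$, $r\sqrt d$, $r^2/\eps$}&$S^*$&$n^*$&$B$\\\midrule
$r=1$&any&$d$&$d/\eps^2$&$d^2/\eps^2$\\
$r\ge2$&$r^2/\eps$&$r^2d/\eps$&$d/\eps^2$&$r^2d^2/\eps^3$\\
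$r\ge2$&$r\sqrt d$&$rd^{3/2}$&$d/\eps^2$&$rd^{5/2}/\eps^2$\\
$r\ge2$&$d$&$1$&$d^3/\eps^2$&$d^3/\eps^2$\\\bottomrule
\end{tabular}\end{table}

The next two theorems are proved in Appendices~\ref{app:free} and~\ref{app:pure}.

\begin{theorem}[Unequal allocation]\label{thm:free}
For all $d\ge2$, $1\le r\le d$ and $B\ge1$,
\[
c\min\{1,d\sqrt{r/B}\}\le\cE_r^{\mathrm{free}}(B)\le C\min\{1,d\sqrt{r/B}\}.
\]
The upper bound uses shot counts that are fixed in advance.
\end{theorem}

\begin{theorem}[Pure training states]\label{thm:pure}
Let $r=1$.
\begin{enumerate}[label=(\alph*)]
\item Every learner, even one that measures all $nS$ copies jointly, has worst-case expected excess risk at least $c\min\{1,d/\sqrt{nS}\}$.
\item Let $S\ge Cd$. Let $\ell:[0,1]\times\{0,1\}\to[0,1]$ be $L$-Lipschitz in the score, and put $R_\ell(M)=\E\,\ell(\Tr(M\rho),y)$. Single-copy measurements yield an estimate $\widetilde R_\ell$ with
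\[
\E\sup_{M\in\POVM}|R_\ell(M)-\widetilde R_\ell(M)|\le C\Bigl(L\sqrt{\frac dn}+\frac L{\sqrt S}+\frac1{\sqrt n}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part~(b) has the same form as the bound of~\cite{catak}. Since it is uniform in $M$, it applies to a minimizer of $\widetilde R_\ell$.

\section{Analytical Consistency Checks}\label{sec:checks}

We report no simulations. Three limiting cases can be compared with known results.

\paragraph{Infinitely many shots.}
As $S\to\infty$, Theorem~\ref{thm:main} reduces to $\min\{1,\sqrt{d/n}\}$. This agrees with the bounds for known states~\cite{cheng,catak}.

\paragraph{No rank promise.}
For $r=d$, both allocation models need a budget of order $d^3/\eps^2$. This is the cost of single-copy tomography~\cite{chlls}.

\paragraph{Range of the proposition.}
With $S=Cdr^2$ shots, tomography reconstructs a rank-$r$ state to a small constant error~\cite{gkkt}. The quantity $\E\|\Gamma-r\Sigma\|_F^2$ then has the order $d^2r$ of the prior variance, which exceeds $S$ by a factor of order $d/r$. For $r\ll d$, linear growth must therefore end at about this point.

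\section{Discussion}\label{sec:disc}

\subsection{Interpretation of the Shot Term}

The parameter $w$ is the weight of a component that $S$ shots cannot resolve. A component of weight $w$ receives about $wS$ shots, and resolving it takes about $dr^2$. The learner can discard it and accept a bias $w$. It can instead estimate its mean as an unstructured mixed state, with error $\sqrt{wd^3/(nS)}$. A pure state has no weak component. This explains why allowing rank two raises the high-precision budget for equal allocation from $d^2/\eps^2$ to about $d^{5/2}/\eps^2$.

\subsection{Implications for Resource Planning}

Evaluation and training call for different allocations. At fixed confidence, the evaluation rule of~\cite{catak} takes $S$ of order $\sqrt{B\log B/d}$. Consider pure states and $B=d^{5/2}$. That rule gives about $d^{3/4}$ shots per state, at which every single-copy learner has constant worst-case excess risk. The choice $S=1$ fails in the same way. The choice $S=\Theta(d)$ gives excess risk $O(d^{-1/4})$ with the same budget.

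\subsection{Limitations}

\paragraph{L1. Width of the threshold.}
We do not determine the pure-state rate for $d^{1-o(1)}\le S<Cd$. For $r\ge2$, the equal-allocation bounds can differ by $d^{o(1)}$.

\paragraph{L2. Rank promise.}
The rank bound is exact and known. Hardware noise is not modeled.

\paragraph{L3. Full measurement class.}
The results are worst-case statements about $\POVM$. Smaller classes or known input descriptions can need far fewer shots. We do not bound circuit size.

\subsection{Open Problems}

\begin{description}
\item[OP1.] Remove the factor $d^\eta$ from Corollary~\ref{cor:alloc}, or find the true correction.
\item[OP2.] Determine the trade-off for nonlinear losses when $r\ge2$.
\item[OP3.] Determine the trade-off when up to $t$ copies may be measured jointly.
\end{description}

\section{Conclusion}\label{sec:concl}

For single-copy training of the full binary measurement class, repeated shots give no worst-case gain until $S$ is within a factor $d^{o(1)}$ of $dr^2$. Beyond that point they can reduce the budget substantially. For pure states the reduction is a factor $d$, and it matches what entangled measurements achieve. With unequal allocation, the budget for a small excess misclassification probability $\eps$ is $\Theta(rd^2/\eps^2)$ at every rank.

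\appendix

\section{Proof of Proposition~\ref{prop:info}}\label{app:info}

\subsection{Setup}

A quantity is \emph{negligible} if, for fixed $\eta$, it is $O(d^{-a})$ for every $a$, uniformly in the protocol and the other parameters. By Cauchy--Schwarz, a negligible event contributes negligibly to the mean of any variable with polynomially bounded second moment. We use two standard inequalities.
\begin{description}
\item[(F)] \cite{tropp} Let $M_t$ be a Hermitian $d\times d$ martingale with $M_0=0$. Suppose that its increments have norm at most $a$ and its predictable quadratic variation has norm at most $V$. Then
\[
\Pr(\max_t\|M_t\|\ge u)\le2d\exp\bigl(-u^2/(2V+2au/3)\bigr).
\]
\item[(L)] \cite{bgl} Under a probability density $e^{-V}$ on a real Euclidean space with $\nabla^2V\ge I$, every $1$-Lipschitz function $f$ has variance at most $1$, and $\Pr(f\le\E f-u)\le e^{-u^2/2}$.
\end{description}

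Any POVM can be refined to rank one by diagonalizing its effects. We may therefore assume that, given $G$ and the past, shot $s$ returns a unit vector $v_s$ with law
\begin{equation}
\frac{x_v}{T}\,\mu_s(dv),\qquad x_v=v^\dagger Xv,\qquad\int vv^\dagger\mu_s(dv)=I.
\label{eq:shot}
\end{equation}
The measure $\mu_s$ is determined by the past and has mass $d$. Write $x_s=x_{v_s}$. The transcript includes the protocol's randomness, and its likelihood is proportional to $\mathcal L(G)=\prod_s(x_s/T)$.

Given $\rho$, the variable $T\Tr(A\rho)$ has the Gamma law with shape $dr$ and is independent of $\cT$. Hence $\Tr\Gamma\le2dr$ always, and $T\ge dr/2$ outside a negligible event.

\begin{lemma}\label{lem:score}
Let $d\ge2$ be even and $1\le r\le d$. Suppose that a protocol measures an adaptively chosen, bounded number $N$ of copies. For every $u>0$,
\[
\E\|\Gamma-r\Sigma\|_F^2\le\frac{Cu}{r}\,\E N+Cd^2r^2\Pr(\|\Gamma\|>u).
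\]
\end{lemma}

\begin{proof}
Let
\[
\xi=\frac{\partial\log\mathcal L}{\partial\bar G}=\sum_{s\le N}\Bigl(\frac{v_sv_s^\dagger G}{x_s}-\frac GT\Bigr).
\]
Given $G$, equation~\eqref{eq:shot} shows that the summands are martingale differences with conditional second moment at most $d/T$. Therefore
\[
\E\|\xi\|_F^2\le d\,\E[N/T]=\frac{d\,\E[N\Tr(A\rho)]}{dr-1}\le\frac{3\,\E N}{r}.
\]
Gaussian integration by parts gives $A\Gamma=rI+\E[\xi G^\dagger\mid\cT]$. For $\|U\|_F=1$ we have $\E[\|UG\|_F^2\mid\cT]\le\|\Gamma\|$. Cauchy--Schwarz thus gives
\[
\|\Gamma-r\Sigma\|_F^2\le C\|\Gamma\|\,\E[\|\xi\|_F^2\mid\cT].
\]
Use this bound when $\|\Gamma\|\le u$, and use $\Tr\Gamma\le2dr$ otherwise.
\end{proof}

\noindent\textbf{An auxiliary variable.}
The proposition is trivial for $S=0$, so let $S\ge1$. Put $b=\zeta/T$, where $\zeta$ is an independent Gamma variable with shape $S$. Given $G$, the density of $b$ is $T^Sb^{S-1}e^{-bT}/(S-1)!$. Given $b$ and the first $t$ shots, the density of $G$ is therefore proportional to
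\begin{equation}
T^{S-t}\prod_{s\le t}x_s\;e^{-\Tr((A+bI)X)}.
\label{eq:post}
\end{equation}

\subsection{Case (i): Pure States}

Write $g=G$, $z_s=v_s^\dagger g$, $\Sigma_b=(A+bI)^{-1}$ and $\Gamma_b=\E[gg^\dagger\mid\cT,b]$. The event $b>1$ is negligible, and
\[
\E\|\Sigma_b-\Sigma\|_F^2\le Cd\,\E b^2\le CS^2/d\le CS.
\]
By Jensen's inequality it suffices to bound $\E\|\Gamma_b-\Sigma_b\|_F^2$ on the event $b\le1$. We work on this event, where $I/3\le\Sigma_b\le2I$.

\medskip\noindent\textbf{Step 1: Path expansion.}
Let $\langle\cdot\rangle$ denote expectation under the complex Gaussian with covariance $\Sigma_b$, and let $\|Q\|_b^2=\langle|Q|^2\rangle$. For $J\subseteq\{1,\dots,S\}$, put $P_J=\prod_{s\notin J}z_s$. Write $P=P_\emptyset$ and $U_s=\Sigma_bv_sv_s^\dagger$. By~\eqref{eq:post}, $\Gamma_b=\langle|P|^2gg^\dagger\rangle/\|P\|_b^2$. Integration by parts gives
\[
\langle|P_J|^2gg^\dagger\rangle=\|P_J\|_b^2\,\Sigma_b+\sum_{s\notin J}U_s\langle|P_{J\cup\{s\}}|^2gg^\dagger\rangle.
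\]
Set $h=\lceil3/\eta\rceil$ and $k=2^h$. Iterating $k$ times yields
\begin{equation}
\Gamma_b=\sum_{j=0}^{k-1}\sum_{s_1,\dots,s_j}U_{s_1}\cdots U_{s_j}\frac{\|P_J\|_b^2}{\|P\|_b^2}\Sigma_b
+\sum_{s_1,\dots,s_k}U_{s_1}\cdots U_{s_k}\frac{\langle|P_J|^2gg^\dagger\rangle}{\|P\|_b^2}.
\label{eq:paths}
\end{equation}
Here and below, the indices in a tuple are distinct, and $J$ is the set of these indices.

\medskip\noindent\textbf{Step 2: Bounded weights.}
The coefficients in~\eqref{eq:paths} are posterior means involving the singular weights $|z_s|^{-2}$. We replace these by bounded weights. Let $Q,Q'$ be homogeneous holomorphic polynomials, $v$ a unit vector and $u\in\mathbb C^d$. Then
\begin{gather}
\|(v^\dagger g)Q\|_b^2\ge\tfrac13\|Q\|_b^2,\qquad
\langle T|Q|^2\rangle\le2(d+\deg Q)\|Q\|_b^2,\label{eq:fock1}\\
|\langle Q\overline{Q'}e^{i\re u^\dagger g}\rangle|\le e^{-\|u\|^2/24}\|Q\|_b\|Q'\|_b.\label{eq:fock2}
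\end{gather}
To prove these, change variables to a standard Gaussian. Monomials are then orthogonal and $\langle|z^m|^2\rangle=m!$, which gives~\eqref{eq:fock1}. For~\eqref{eq:fock2}, rotate so that $u^\dagger g=2az$, where $z$ is one coordinate and $a^2=u^\dagger\Sigma_bu/4\ge\|u\|^2/12$. Against an antiholomorphic factor, multiplication by $\bar z$ acts as $\partial_z$. Hence
\[
\langle Q\overline{Q'}e^{iaz+ia\bar z}\rangle=e^{-a^2}\langle Q(z+ia)e^{iaz}\,\overline{Q'}\rangle.
\]
A translation shows that $Q(z+ia)e^{iaz}$ has norm $e^{a^2/2}\|Q\|_b$. Cauchy--Schwarz now gives~\eqref{eq:fock2}.

For $1\le i\le k$, define
\[
\lambda_i=2^i\log d,\qquad\varphi_i(z)=\frac{1-\cos(\lambda_i\re z)}{|z|^2},\qquad\varphi_i(0)=0.
\]
Then $0\le\varphi_i\le\lambda_k^2$ and $|z|^2\varphi_i(z)\le2$. Expand $\prod_{i\le j}(1-\cos(\lambda_i\re z_{s_i}))-1$ into exponentials. Their coefficients have total absolute value at most $2^j$. Each frequency is a nonempty signed sum of vectors $\lambda_iv_{s_i}$. Its norm is at least $2\log d$, because the largest $\lambda_i$ exceeds the sum of all smaller ones by that amount.

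Apply~\eqref{eq:fock2} with $Q,Q'$ equal to $P_J$ or to $P_J$ times a coordinate of $g$. By~\eqref{eq:fock1}, $\|P_J\|_b^2\le3^j\|P\|_b^2$. Thus, for $F=1$ or $F=gg^\dagger$, every entry of
\[
\frac{\langle|P_J|^2F\rangle}{\|P\|_b^2}-\E\Bigl[F\prod_{i\le j}\varphi_i(z_{s_i})\Bigm|\cT,b\Bigr]
\]
has modulus at most $4d\,6^je^{-(\log d)^2/6}$. There are at most $kS^k$ tuples, so the total error is negligible. Put
\[
N_j=\sum_{s_1,\dots,s_j}\varphi_1(z_{s_1})U_{s_1}\cdots\varphi_j(z_{s_j})U_{s_j},
\qquad c_s=\E[|z_s|^{-2}\mid\cT,b].
\]
By~\eqref{eq:fock1}, $c_s\le3$. Up to a negligible error,
\begin{equation}
\Gamma_b-\Sigma_b=\sum_sc_sU_s\Sigma_b+\sum_{j=2}^{k-1}\E[N_j\mid\cT,b]\,\Sigma_b+\E[N_kgg^\dagger\mid\cT,b].
\label{eq:bounded}
\end{equation}

\medskip\noindent\textbf{Step 3: The cost of doubling a path.}
Fix $2\le j\le k$ and put $\alpha=S/d\le d^{-\eta}$. In this step, $\lesssim$ hides a factor $(\log d)^{C(\eta)}$. Give each shot an independent uniform color in $\{1,\dots,j\}$. Let $\Xi_i(t)$ be the sum of $\varphi_i(z_s)U_s$ over the shots $s\le t$ of color $i$. Then
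\[
N_j=j^j\,\E_{\mathrm{colors}}[\Xi_1(S)\cdots\Xi_j(S)].
\]
Condition on the colors, on $b$, and on $g$ with $T\ge d/2$. By~\eqref{eq:shot},
\begin{equation}
0\le\E[\varphi_i(z_s)v_sv_s^\dagger\mid\text{past}]\le(4/d)I.
\label{eq:drift}
\end{equation}
Apply (F) to $\Sigma_b^{-1}\Xi_i(t)$ minus its compensator. Outside a negligible event, $\|\Sigma_b^{-1}\Xi_i(t)\|\le4+\lambda_k^2\log^2d$ for all $i$ and $t$. Stop all the sums at the first violation. The stopped sums always satisfy $\|\Xi_i(t)\|\lesssim1$.

For an interval $\mathcal I$ of colors, let $\Xi_{\mathcal I}(t)$ be the ordered product of its stopped sums, with $\Xi_\emptyset=I$. A shot of color $i\in\mathcal I$ changes this product by
\[
\Xi_{\mathcal I_-}(s-1)\,\varphi_i(z_s)U_s\,\Xi_{\mathcal I_+}(s-1),
\]
where $\mathcal I_-$ and $\mathcal I_+$ are the parts of $\mathcal I$ on either side of $i$. Let $\Xi'$ be the factor for the longer part. Bound the other factor in operator norm and use~\eqref{eq:drift}. The conditional mean of the increment has Frobenius norm $\lesssim\|\Xi'\|_F/d$. Its conditional second moment is $\lesssim\|\Xi'\|_F^2/d$.

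Let $a_l$ be the maximum of $\E\|\Xi_{\mathcal I}(t)\|_F^2$ over all $t$ and all intervals of length at least $l$. Then $a_0\lesssim d$. A nonempty product starts at zero. If $|\mathcal I|\ge2l$, the longer part has length at least $l$. Summing the martingale and drift parts separately gives
\[
a_1\lesssim(\alpha+\alpha^2)a_0\lesssim S,\qquad a_{2l}\lesssim(\alpha+\alpha^2)a_l\quad(l\ge1).
\]
The stopping changes these second moments negligibly, since each $\varphi_i$ is bounded. Uniformly in $g$ with $T\ge d/2$, we obtain
\begin{equation}
\E[\|N_j\|_F^2\mid g,b]\lesssim Sd^{-\eta}\quad(2\le j\le k),\qquad
\E[\|N_k\|_F^2\mid g,b]\lesssim Sd^{-3}.
\label{eq:doubling}
\end{equation}

\medskip\noindent\textbf{Step 4: Combining.}
We have $\|N_kgg^\dagger\|_F\le T\|N_k\|_F$ and $\E T^2\le Cd^2$. By~\eqref{eq:doubling} and Jensen's inequality, the last two terms of~\eqref{eq:bounded} have second moment $o(S)$. For $s<t$, equation~\eqref{eq:shot} gives
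\[
\E\bigl[c_t|v_s^\dagger v_t|^2\bigr]=\E\bigl[|z_t|^{-2}|v_s^\dagger v_t|^2\bigr]\le\E[1/T]\le C/d.
\]
Since $c_s\le3$ when $b\le1$, the second moment of $\sum_sc_sv_sv_s^\dagger$ on that event is at most $9S+CS^2/d\le CS$. This proves case~(i).\hfill$\square$

\subsection{Case (ii): High Rank}

By Lemma~\ref{lem:score}, it suffices to show that $\|\Gamma\|\le3r$ outside a negligible event.

\medskip\noindent\textbf{Step 1: Good events.}
At time $t$, put $E_s=v_sv_s^\dagger$ for $s\le t$ and $E_s=I/d$ for $t<s\le S$. Write $x_s=\Tr(E_sX)$ in both cases, and set $W_t=\sum_{s\le S}E_s/x_s$. Define
\begin{align*}
\Omega&=\{T\ge dr/2,\ |b-S/T|\le1/20\},\\
\cG_t&=\Omega\cap\{\min_sx_s\ge r/8,\ \|W_t-bI\|\le1/10\}.
\end{align*}
Gamma concentration and $S\le dr^2$ show that $\Omega^c$ is negligible. On $\Omega$ we have $b\le3r/\log^5d$. Also $\cG_0=\Omega$.

Split $G$ into its first $m=\lceil\log^2d\rceil$ columns $G^+$ and its other columns $G^-$. Write $x_v=x_v^++x_v^-$, $x_s=x_s^++x_s^-$ and $T=T^++T^-$ accordingly. Put $W_t^-=\sum_sE_s/x_s^-$.

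Given $X$, $b$ and any initial part of the transcript, the law of $G$ is invariant under right multiplication by unitaries. For a direction $v$ determined by these data, $x_v^+/x_v$ therefore has the $\mathrm{Beta}(m,r-m)$ law, and
\begin{equation}
\Pr\bigl(x_v^+>(2m/r)x_v\bigr)\le Ce^{-cm}.
\label{eq:beta}
\end{equation}
Let $\mathcal B$ be the event that $x_{v_s}^+\le(2m/r)x_{v_s}$ for all $s\le S$ and $T^+\le(2m/r)T$. Its complement is negligible, by~\eqref{eq:beta} and Gamma concentration. On $\mathcal B$ we have $W_t\le W_t^-\le(1+4m/r)W_t$. On $\Omega$ we have $(b+1)m/r=O(\log^{-3}d)$. Hence $\cG_t\cap\mathcal B$ is contained in
\[
\cG_t^-=\{b\le3r/\log^5d,\ \min_sx_s^-\ge r/16,\ \|W_t^--bI\|\le1/5\}.
\]
This event is determined by $b$, $G^-$ and the first $t$ shots.

\medskip\noindent\textbf{Step 2: The remaining columns.}
Condition on these data and suppose that $\cG_t^-$ holds. By~\eqref{eq:post}, $G^+$ has density proportional to $e^{-V}$, where
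\[
V=\Tr\bigl((G^+)^\dagger\Lambda G^+\bigr)+\sum_sf(x_s^+/x_s^-),\qquad
\Lambda=A+bI-W_t^-,\qquad f(u)=u-\log(1+u).
\]
The spectrum of $\Lambda$ lies in $[0.7,1.3]$. The function $f$ is convex and increasing on $[0,\infty)$, and each $x_s^+$ is convex in $G^+$. Thus $V$ is even and (L) applies. Every column $g$ of $G^+$ then satisfies
\begin{equation}
\E[gg^\dagger]\le2I.
\label{eq:cov}
\end{equation}

For a lower bound, let $p=\partial V/\partial\bar g$. Integration by parts gives $\E[pg^\dagger]=I$ and $\E[pp^\dagger]=\E[\partial p/\partial g]$. We have $f'(u)\le u$, $f''\le1$ and $E_sgg^\dagger E_s\le x_s^+E_s$. Also $\E x_s^+\le2m$ by~\eqref{eq:cov}. Therefore
\[
\E[pp^\dagger]\le\Lambda+\sum_s\frac{2\,\E x_s^+}{(x_s^-)^2}E_s\le\Lambda+\frac{64m}{r}W_t^-\le2I.
\]
Cauchy--Schwarz gives $\E|v^\dagger g|^2\ge1/2$ for every unit vector $v$, so $\E x_v^+\ge m/2$. The function $\sqrt{x_v^+}$ is $1$-Lipschitz in $G^+$. By (L), the conditional probability of $x_v^+\le m/4$ is at most $e^{-cm}$.

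Remove the conditioning and let $h_{t+1}=\mu_{t+1}\{v:x_v<r/8\}$. If $x_v<r/8$, then either $x_v^+\le m/4$ or the event in~\eqref{eq:beta} occurs. The measure $\mu_{t+1}$ is determined by the first $t$ shots, so
\begin{equation}
\E[\mathbf 1_{\cG_t}h_{t+1}]\le d\bigl(\Pr(\mathcal B^c)+Ce^{-cm}\bigr).
\label{eq:heavy}
\end{equation}
The right side is negligible and does not involve $\Pr(\cG_t^c)$.

\medskip\noindent\textbf{Step 3: The good events persist.}
Let $\tau$ be the first time at which $\cG_t$ fails. By~\eqref{eq:heavy}, $\sum_{s\le\min(\tau,S)}h_s$ has negligible mean. By~\eqref{eq:shot}, the conditional probability of $x_{v_s}<r/8$ is at most $h_s$. Outside a negligible event, this sum is therefore at most $1$ and $x_{v_s}\ge r/8$ for every $s\le\min(\tau,S)$.

Condition on $(G,b)\in\Omega$. The matrix $\mathbf 1\{x_{v_s}\ge r/8\}\,v_sv_s^\dagger/x_{v_s}$ has conditional mean within $h_s/T$ of $I/T$. After centering, these matrices are martingale differences of norm at most $8/r$. Their predictable quadratic variation has norm at most $8S/(rT)\le16/\log^5d$. By (F), the martingale has norm at most $1/40$ at all times, outside a negligible event.

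Outside all these exceptional events, $\tau\le S$ would imply
\[
\|W_\tau-bI\|\le1/20+1/40+1/T\le1/10.
\]
Then $\cG_\tau$ would hold, which is a contradiction. Hence $\cG_S^-$ has negligible complement.

Given $\cT$, the columns of $G$ are exchangeable. By~\eqref{eq:cov},
\[
\|\Gamma\|\le2r+r\,\E[T\,\mathbf 1_{(\cG_S^-)^c}\mid\cT].
\]
The last term has negligible mean. Markov's inequality completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:alloc}}\label{app:main}

\subsection{Lower Bounds}

\noindent\textbf{Step 1: The data distribution.}
Let $d$ be even. Draw $H$ from the unitarily invariant law on $\{H=H^\dagger:H^2=I,\ \Tr H=0\}$. Let $y$ be uniform, and draw $\rho$ from $\nu_{(2y-1)H}$.

By symmetry, the mean of $\nu_H$ is $(I+\gamma H)/d$ with $\gamma=\E\Tr(H\rho)$. Splitting $T$ over the two eigenspaces of $H$ gives $\Tr(H\rho)=(u+\theta)/(1+\theta u)$, where $(1+u)/2$ has the $\mathrm{Beta}(dr/2,dr/2)$ law. Since $u$ is symmetric and $\E u^2\le1/3$,
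\[
\gamma=\theta\,\E\frac{1-u^2}{1-\theta^2u^2}\ge\frac{2\theta}3.
\]
Thus $\Delta=\gamma H/d$. With $O=2\widehat M-I$, equation~\eqref{eq:risk} shows that the excess risk is $\frac\gamma2(1-\Tr(OH)/d)$.

\medskip\noindent\textbf{Step 2: Reduction to Fisher information.}
Let $(K_a)$ be an orthonormal basis of the Hermitian matrices. Let $D_a$ denote the derivative along $H\mapsto e^{itK_a}He^{-itK_a}$. The identities $\sum_aK_a^2=dI$ and $\sum_aK_aHK_a=(\Tr H)I$ give $\sum_aD_a^2H=-2dH$.

Let $p_H$ be the density of all the learner's observations. Put $\sigma_a=D_a\log p_H$ and $\mathcal J=\sum_a\E\sigma_a^2$. The prior is invariant under these rotations, so integration by parts gives
\[
\E\Tr(OH)=\frac1{2d}\sum_a\E[\sigma_a\Tr(O\,D_aH)]
=\frac1{2d}\,\E\Tr\Bigl(O\,i\Bigl[\sum_a\sigma_aK_a,H\Bigr]\Bigr)\le\sqrt{\mathcal J/d}.
\]
The last step uses $\|O\|_F\le\sqrt d$. Consequently
\begin{equation}
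\E[\text{excess risk}]\ge\frac\theta3\Bigl(1-\sqrt{\mathcal J/d^3}\Bigr).
\label{eq:reduction}
\end{equation}
If $\mathcal J\le\theta^2K$ for all $\theta\le1/10$, a suitable choice of $\theta$ gives excess risk at least $c\min\{1,\sqrt{d^3/K}\}$.

\medskip\noindent\textbf{Step 3: The sample term.}
Take $r=1$ and reveal the Gaussian vectors $g_i$. This can only increase Fisher information. Hence, for any learner,
\begin{equation}
\mathcal J\le\theta^2n\,\E\|[H,gg^\dagger]\|_F^2\le C\theta^2nd^2.
\label{eq:classical}
\end{equation}
This proves the lower bound $c\,\Phi(0)$ for every rank. For odd $d$, use a subspace of dimension $d-1$.

\medskip\noindent\textbf{Step 4: Information adds across states.}
Condition on the labels. As reference measure, use the law of the transcript when all copies are maximally mixed. For a single-copy learner, the density is $p_H=\prod_ip_i(H)$, where $p_i(H)$ is the mean of $\prod_s(d\,v_{i,s}^\dagger\rho\,v_{i,s})$ over the law of $\rho_i$. The Gaussian normalizing constant does not depend on $H$. Therefore
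\[
D_a\log p_i=(2y_i-1)\,\theta\Tr(\Gamma_i\,D_aH),
\]
where $\Gamma_i$ is the posterior mean of $X_i$.

The product $\prod_ip_i(H_i)$ integrates to one even if each example has its own parameter $H_i$. Differentiating in two different parameters shows that the scores of different examples are orthogonal. The covariance $\Sigma_i$ of example $i$ commutes with $H$, so
\begin{equation}
\mathcal J=\theta^2\sum_i\E\|[H,\Gamma_i]\|_F^2\le4\theta^2\sum_i\E\|\Gamma_i-r\Sigma_i\|_F^2.
\label{eq:add}
\end{equation}
Given $H$ and the other states, the learner acts on state $i$ as a randomized adaptive single-copy protocol. The matrix $\Gamma_i$ depends on the transcript only through the vectors $v_{i,s}$. Lemma~\ref{lem:score} and Proposition~\ref{prop:info} therefore apply to each summand.

\medskip\noindent\textbf{Step 5: The shot term.}
We may assume that $d$ is large in terms of $\eta$, since $\Phi(w)\le(1+d)\Phi(0)$. Put $S_0=d^{1-\eta}r^2$ and $w=\min\{1,S_0/S\}$. In the pure-state claim, $w=1$.

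Let $d'\in\{d-2,d-1\}$ be even. Set $r'=\min\{r-1,d'\}$ if this is at least $\log^5d'$, and set $r'=1$ otherwise. In both cases, Proposition~\ref{prop:info} with parameters $(d',r',\eta/2)$ covers up to $2S_0$ shots. Draw $(\rho',y)$ as in Step~1, with dimension $d'$ and rank $r'$, and use the training state
\[
\rho=(1-w)\,e_0e_0^\dagger+w\rho',\qquad e_0\perp\mathbb C^{d'}.
\]
Its rank is at most $r$. Its matrix $\Delta$ is $w$ times that of $\rho'$, so~\eqref{eq:reduction} holds with an additional factor $w$.

Each copy can be prepared as $\rho'$ with probability $w$ and as $e_0e_0^\dagger$ otherwise. Reveal these independent choices. Example $i$ then supplies $N_i\sim\mathrm{Binomial}(S,w)$ copies of $\rho_i'$. If $N_i\le2S_0$, its summand in~\eqref{eq:add} is at most $CN_i$. Otherwise it is at most $Cd^4$. The second case is impossible when $w=1$, and it has probability at most $e^{-S_0/3}$ when $w<1$. Hence $\mathcal J\le C\theta^2nwS$. The excess risk is at least
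\[
c\,w\min\Bigl\{1,\sqrt{\frac{d^3}{nwS}}\Bigr\}=c\min\Bigl\{w,\sqrt{\frac{wd^3}{nS}}\Bigr\}.
\]
Together with Step~3, this proves all lower bounds in the theorem.

\subsection{Upper Bounds}

\noindent\textbf{Step 1: Averaging.}
Let $\widehat M$ project onto the positive eigenspace of an estimate $\widehat\Delta$. By~\eqref{eq:risk}, its excess risk is at most $\min\{1,\|\widehat\Delta-\Delta\|_1\}$. Suppose that each state yields a Hermitian estimate $Z$ with $\|\E[Z\mid\rho]-\rho\|_1\le\beta$ and $\E\|Z\|_F^2\le V$. Then $\widehat\Delta=\frac1n\sum_i(2y_i-1)Z_i$ satisfies
\begin{equation}
\E\|\widehat\Delta-\Delta\|_1\le\beta+\sqrt{dV/n}.
\label{eq:avg}
\end{equation}

\medskip\noindent\textbf{Step 2: Uniform measurements on a subspace.}
Let $Q$ be a projector of rank $q$. The \emph{$Q$-measurement} has effects $I-Q$ and $q\,vv^\dagger dv$, where $dv$ is the uniform law on unit vectors in the range of $Q$. Record $Y=(q+1)vv^\dagger-Q$ on outcome $v$, and $Y=0$ otherwise. Put $\omega=\Tr(Q\rho)$. Integration over the sphere gives
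\begin{equation}
\E Y=Q\rho Q,\qquad\E Y^2=q\omega Q+(q-1)Q\rho Q\le2d\omega I.
\label{eq:moments}
\end{equation}
For a unit vector $u$ we have $\int(q|u^\dagger v|^2)^j\,dv\le j!$. H\"older's inequality then gives $\E|u^\dagger Yu|^j\le\omega C^jj!$. Let $\bar Y$ be the mean of $m$ records, and let $e=\|\bar Y-Q\rho Q\|$. Apply Bernstein's inequality on a $1/4$-net of size $9^{2d}$. With probability at least $1-\exp(-x)$,
\begin{equation}
e\le C\Bigl(\sqrt{\frac{\omega(d+x)}m}+\frac{d+x}m\Bigr).
\quad\text{Hence}\quad
\E e^2\le C\Bigl(\frac{\omega d}m+\frac{d^2}{m^2}\Bigr).
\label{eq:op}
\end{equation}
Taking $Q=I$ and $Z=\bar Y$ gives $\beta=0$ and $V\le1+2d^2/S$. This proves the bound $C\Phi(1)$ for every rank.

\medskip\noindent\textbf{Step 3: Pure states.}
Let $\rho=\psi\psi^\dagger$, $Q=I$ and $m=S\ge Cd$. Let $\hat\psi$ be a uniformly chosen top unit eigenvector of $\bar Y$, and put $F=|\hat\psi^\dagger\psi|^2$. The spectral gap of $\rho$ is one, so the Davis--Kahan inequality~\cite{yws} gives $1-F\le4e^2$. Thus $\E F\ge3/4$.

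By unitary covariance, $\E[\hat\psi\hat\psi^\dagger]=a\rho+(1-a)I/d$. The number $a=(d\,\E F-1)/(d-1)\ge1/2$ depends only on $d$ and $S$. Hence $Z=(\hat\psi\hat\psi^\dagger-(1-a)I/d)/a$ is unbiased and $\|Z\|_F\le3$. Equation~\eqref{eq:avg} gives $C\Phi(0)$.

\medskip\noindent\textbf{Step 4: Removing learned subspaces.}
Let $\rho$ have rank at most $r$. Put $Q_0=I$ and $m_j=K2^jdr^2$, where $K$ is a large absolute integer. At stage $j\ge1$, perform $m_j$ $Q_{j-1}$-measurements, and call the error of their mean $e_j$. Obtain $Q_j$ by removing the top $r$ eigenvectors of this mean within the range of $Q_{j-1}$. If that range has dimension at most $r$, set $Q_j=0$.

Write $\rho^{(j)}=Q_j\rho Q_j$ and $\omega_j=\Tr\rho^{(j)}$. By Weyl's inequality, the remaining eigenvalues of the mean are at most $e_j$. Therefore $\|\rho^{(j)}\|\le2e_j$ and $\omega_j\le2re_j$. If $\E\omega_{j-1}\le2^{1-j}$, then~\eqref{eq:op} gives $\E e_j^2\le4^{-j}/(4r^2)$ for large $K$. By induction,
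\[
\E\omega_j\le2^{-j},\qquad\E\|\rho^{(j)}\|_F^2\le4^{-j}/r\qquad(j\ge1).
\]
Next perform $m_j$ further $Q_{j-1}$-measurements, with mean $\bar Y'$, and put $\Theta_j=\bar Y'-Q_j\bar Y'Q_j$. Its conditional mean is $\rho^{(j-1)}-\rho^{(j)}$. We have $\|Y-Q_jYQ_j\|_F^2\le2\|(Q_{j-1}-Q_j)Y\|_F^2$. By~\eqref{eq:moments}, the conditional variance of $\Theta_j$ is at most $4dr\omega_{j-1}/m_j$, whose mean is at most $4^{-j}/r$.

For $J\ge1$, the estimate $Z_J=\sum_{j\le J}\Theta_j$ uses at most $4K2^Jdr^2$ shots and satisfies
\begin{equation}
\|\E Z_J-\rho\|_1\le2^{-J},\qquad
\E\|Z_J-\rho\|_F^2\le\frac Cr,\qquad
\E\|\Theta_j\|_F^2\le\frac{C4^{-j}}r\quad(j\ge2).
\label{eq:peel}
\end{equation}

\medskip\noindent\textbf{Step 5: Combining.}
Let $w=\min\{1,dr^2/S\}$. If $S<16Kdr^2$, then $w\ge c$ and Step~2 suffices. Otherwise take the largest $J$ with $4K2^Jdr^2\le S/2$, so that $2^{-J}\le Cw$. The estimate $Z_J$ has $\beta\le Cw$ and $V\le C$. Alternatively, add to $Z_J$ the mean of $\lfloor S/2\rfloor$ further $Q_J$-measurements. By~\eqref{eq:moments}, this estimate has $\beta=0$ and $V\le C(1+wd^2/S)$. In~\eqref{eq:avg}, the better of the two gives $C\Phi(w)$.\hfill$\square$

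\subsection{The Allocation Rule}

Substituting the rows of Table~\ref{tab:alloc} into Theorem~\ref{thm:main} gives the upper bounds. The pure-state lower bounds follow from Theorem~\ref{thm:pure}(a) and Theorem~\ref{thm:main}(b).

Let $r\ge2$ and $\cE_r(n,S)\le\eps$. The sample term forces $n\ge cd/\eps^2$. If $S\le d^{1-\eta}r^2$, the shot term forces $nS\ge c_\eta d^3/\eps^2$. Otherwise it forces
\[
S\ge c_\eta d^{1-\eta}r^2/\eps\qquad\text{or}\qquad nS^2\ge c_\eta d^{4-\eta}r^2/\eps^2.
\]
Multiplying by the bound on $n$ gives $nS\ge c_\eta d^{2-\eta}r^2/\eps^3$ or $nS\ge c_\eta rd^{(5-\eta)/2}/\eps^2$, respectively.\hfill$\square$

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\noindent\textbf{Step 1: Lower bound.}
If $d$ is odd, pass to dimension $d-1$ and rank $\min\{r,d-1\}$. Use the distribution from Step~1 of the lower bound in Appendix~\ref{app:main}. Equation~\eqref{eq:add} remains valid when the shot counts $N_i$ are adaptive.

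Since $r\le d$, Gaussian concentration for $\|G\|$ gives $\E e^{c\|G\|^2}\le e^{Cd}$. Also $\|\Gamma_i\|\le\E[\|G_i\|^2\mid\cT]$. Jensen's and Markov's inequalities give $\Pr(\|\Gamma_i\|>Cd)\le e^{-d}$. There are $B$ examples and $\sum_iN_i\le B$, so Lemma~\ref{lem:score} yields
\[
\mathcal J\le C\theta^2B\bigl(d/r+d^2r^2e^{-d}\bigr)\le C\theta^2Bd/r.
\]
The lower bound follows from~\eqref{eq:reduction}.

\medskip\noindent\textbf{Step 2: Multilevel increments.}
Let $\hat\rho_l$ be the Frobenius projection onto the density matrices of the mean $\bar Y$ of $2^ld$ $I$-measurements. Convexity gives
\[
\|\hat\rho_l-\rho\|_F^2\le\Tr\bigl((\bar Y-\rho)(\hat\rho_l-\rho)\bigr)\le2\|\bar Y-\rho\|.
\]
By~\eqref{eq:op}, $\E\|\hat\rho_l-\rho\|_F^2\le C2^{-l/2}$. Put $l_0=\lceil2\log_2r\rceil$ and define
\[
\Psi_0=\hat\rho_0,\qquad\Psi_l=\hat\rho_l-\hat\rho_{l-1}\quad(1\le l\le l_0),\qquad
\Psi_{l_0+1}=Z_1-\hat\rho_{l_0},\qquad\Psi_{l_0+j}=\Theta_j\quad(j\ge2).
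\]
The means of the increments through level $l_0+J$ sum to $\E Z_J$. Producing $\Psi_l$ from one state takes at most $C_12^ld$ shots, with $C_1\ge1$ absolute. The bound on $\hat\rho_l$ and~\eqref{eq:peel} give
\[
2^l\,\E\|\Psi_l\|_F^2\le Cr\,2^{-|l-l_0|/2}.
\]

\medskip\noindent\textbf{Step 3: Allocation.}
We may assume $B\ge Crd^2$, since the excess risk is at most one. Assign to level $l$
\[
n_l=\Bigl\lfloor\frac{B\,2^{-|l-l_0|/4}}{12\,C_12^ld}\Bigr\rfloor
\]
fresh examples. This uses at most $B$ shots. The sequence $n_l$ is nonincreasing, and its last nonzero level is $l_0+J$ for some $J\ge1$. Let $\widehat\Delta$ be the sum over these levels of the sample means of $(2y-1)\Psi_l$. Its Frobenius variance is at most
\[
\sum_{l\le l_0+J}\frac{\E\|\Psi_l\|_F^2}{n_l}\le\frac{Cdr}B\sum_l2^{-|l-l_0|/4}\le\frac{Cdr}B.
\]
Since $n_{l_0+J+1}=0$, its bias in trace norm is at most $2^{-J}\le C(dr^2/B)^{4/5}\le Cd\sqrt{r/B}$. Hence $\E\|\widehat\Delta-\Delta\|_1\le Cd\sqrt{r/B}$.\hfill$\square$

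\section{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

\noindent\textbf{Part (a).}
Assume that $d$ is even, passing to a subspace if necessary, and use~\eqref{eq:reduction} with $r=1$. Reveal the auxiliary variable $b$ of each example. Its law does not depend on $H$. Given $b$ and the label, the $S$ copies are in the state $\varrho$ proportional to $\Sigma_b^{\otimes S}$ restricted to the symmetric subspace.

The rotation $D_a$ acts on $\varrho$ with generator $\widehat K_a$, the sum of $K_a$ over the $S$ tensor factors. Write $\pi_j$ for the eigenvalues of $\varrho$. The quantum Fisher information of this rotation is
\[
2\sum_{j,l}\frac{(\pi_j-\pi_l)^2}{\pi_j+\pi_l}\,|(\widehat K_a)_{jl}|^2.
\]
It adds over product states and bounds the Fisher information of every measurement~\cite{bc}.

The operator $\widehat K_a$ moves at most one tensor factor between the eigenspaces of $H$. Thus $|\pi_j-\pi_l|\le\theta(\pi_j+\pi_l)$ in every nonzero term, and the sum is at most $4\theta^2\Tr(\varrho\widehat K_a^2)$. Since $\sum_aK_a\otimes K_a$ is the swap, $\sum_a\widehat K_a^2=S(d+S-1)I$ on the symmetric subspace. Hence $\mathcal J\le4\theta^2nS(d+S)$.

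Use this bound for $S\le d$ and~\eqref{eq:classical} for $S>d$. In both cases $\mathcal J\le C\theta^2nSd$, which proves part~(a).

\medskip\noindent\textbf{Part (b).}
Use half of the shots on $\rho=\psi\psi^\dagger$ to compute $\hat\psi$ as in Appendix~\ref{app:main}, and let $F=|\hat\psi^\dagger\psi|^2$. By~\eqref{eq:op}, $\E(1-F)\le Cd/S$ and $\Pr(F<1/2)\le e^{-cS}$. Measure $\{\hat\psi\hat\psi^\dagger,I-\hat\psi\hat\psi^\dagger\}$ on the other half. Let $\widetilde F$ be the larger of $1/2$ and the frequency of the first outcome. Then $\E|\widetilde F-F|\le C/\sqrt S$. Put
\[
Z=\bigl(\hat\psi\hat\psi^\dagger-(1-\widetilde F)I/d\bigr)/\widetilde F,\qquad\text{so that }\|Z\|_F\le3.
\]
Up to a phase, $\hat\psi=\sqrt F\,\psi+\sqrt{1-F}\,\chi$. Given $F$, the vector $\chi$ is uniform on the unit sphere of $\psi^\perp$. Fix $M$, and write $p=\Tr(M\rho)$ and $t=\Tr M/d$. Then
\[
\widetilde F\,(\Tr(MZ)-p)=(F-\widetilde F)(p-t)+(1-F)(\chi^\dagger M\chi-t)+2\sqrt{F(1-F)}\,\re\psi^\dagger M\chi.
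\]
Both $\chi^\dagger M\chi-t$ and $\psi^\dagger M\chi$ have conditional second moment at most $C/d$. Therefore $\E|\Tr(MZ)-p|\le C/\sqrt S$.

Extend $\ell$ to real scores by clipping them to $[0,1]$, and define $\widetilde R_\ell(M)=\frac1n\sum_i\ell(\Tr(MZ_i),y_i)$. Its bias is at most $CL/\sqrt S$ for every $M$. Let $\epsilon_i$ be independent uniform signs. Symmetrization and the contraction inequality~\cite{lt} give
\[
\E\sup_M|\widetilde R_\ell(M)-\E\widetilde R_\ell(M)|
\le\frac{CL}n\,\E\Bigl\|\sum_i\epsilon_iZ_i\Bigr\|_1+\frac C{\sqrt n}
\le CL\sqrt{\frac dn}+\frac C{\sqrt n}.
\]
Adding the bias proves part~(b).\hfill$\square$

\end{document}
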